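# A Sharp Threshold for Subgroup-based Rank-1 Lattices and Waring's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The subgroup-based rank-1 lattice is a closed-form quasi-Monte Carlo point set with a prime number $n$ of points in dimension $d$, where $2d\mid n-1$. We prove that if $d\ge (e^{\gamma}+\varepsilon)\log n$, then every toroidal ball of radius $r\sqrt d$ contains at most $n^{C_\varepsilon r}$ of its points. There are no exceptional primes, and the constant $e^\gamma=1.781\ldots$ cannot be lowered. In the same range, the mean squared distance from a uniform point to the lattice is $d/12-\Theta_\varepsilon(\sqrt{d\log n})$, and no set of $n$ points improves the order of the second term.

The dual statement concerns Waring's problem. If a multiplicative subgroup modulo $n$ contains $-1$ and has order at least $(2e^\gamma+\varepsilon)\log n$, then every residue is a sum of $O_\varepsilon(\log n)$ of its elements. This replaces Konyagin's bound $(\log n)^{2+o(1)}$. The threshold is again sharp, and the bound has the correct order for subgroups of order $O(\log n)$. Both upper bounds follow from a theorem about any generating orbit in any finite abelian group.

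## 1 Introduction

Quasi-Monte Carlo (QMC) methods replace random samples by evenly spread point sets. Rank-1 lattices are attractive because one vector describes the whole set, but this vector is normally found by a search. Lyu, Yuan and Tsang [15] proposed a formula in its place. They take the coordinates of the generating vector, together with their negatives, to be the subgroup $H$ of order $2d$ modulo a prime $n$. They proved optimal separation among rank-1 lattices for $n=2d+1$ and observed good spacing in many other cases. Lyu [14] later proved integration rates in fixed dimension. Our question is how large $d$ must be for the subgroup structure alone to force a regular point set.

For large subgroups, exponential sums give an answer. The estimates of Bourgain, Glibichuk and Konyagin [4] and of Bourgain [3] imply that the minimum distance is $(1-o(1))\sqrt{d/12}$ when $d\ge n^{C/\log\log n}$. Random generating vectors, however, have separation of order $\sqrt d$ as soon as $d$ is of order $\log n$.

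For such small subgroups, the main tool is due to Konyagin [12]. For $d$ slightly larger than $\log n$, it gives distances of at least $\sqrt d\,(\log n)^{-1/2-o(1)}$; see also [5, Lemma 6]. It also shows that every residue is a sum of $(\log n)^{2+o(1)}$ elements of $H$. To our knowledge, the exponent $2$ has remained the best published one for subgroups of polylogarithmic order. Konyagin's method uses consecutive powers of a generator and lower bounds for Mahler measure. Sharp results along that route face a known obstacle: the analogous $O(\log n)$ mixing bound for consecutive powers would imply Lehmer's conjecture [5].

We avoid consecutive powers and choose $O(\log n)$ elements of $H$ greedily. If no further element improves the choice, then a dense sublattice on the chosen coordinates extends to all coordinates at once. Symmetry limits how dense such an extension can be. The reverse Minkowski theory of Regev and Stephens-Davidowitz [16] then turns determinant bounds into distance bounds.

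The paper makes the following contributions.

- For any generating orbit in a finite abelian group, we bound the diameter and the number of short characters in terms of one parameter $\beta$. The parameter involves only invariant subspaces of at most logarithmic dimension.
- For subgroup-based lattices with $d\ge(e^\gamma+\varepsilon)\log n$, we bound the number of points in every ball, with constants depending only on $\varepsilon$. We show that $e^\gamma$ is the exact threshold for this bound.
- In the same range, we show that the mean covering error is optimal up to the constant in its second-order term.
- For subgroups that contain $-1$ and lie above the threshold, we prove a logarithmic bound in Waring's problem. It holds in every finite field that the subgroup generates.

We do not prove that the minimum distance itself has order $\sqrt d$ throughout this range. Corollary 1 states what we obtain in that direction.

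## 2 Background

Section 2.1 recalls the point set, and Section 2.2 collects the lattice theory we use. Logarithms are natural, $\gamma$ is Euler's constant, and $\varphi$ is Euler's function. The letters $c,C$ denote positive constants, absolute unless a subscript is shown.

### 2.1 The subgroup-based lattice

Let $n$ be prime, let $2d\mid n-1$, and let $\omega$ have order $2d$ modulo $n$. The construction of [15] is
$$
\boldsymbol z=[1,\omega,\dots,\omega^{d-1}],\qquad X=\{\boldsymbol x_a=a\boldsymbol z/n \bmod 1:\ a\in\mathbb F_n\}.
$$
For $t\in\mathbb R/\mathbb Z$, let $\|t\|$ be the distance to the nearest integer. The toroidal norm is given by $\|\boldsymbol x\|_T^2=\sum_j\|x_j\|^2$. Put $H=\langle\omega\rangle$. Since $\omega^d=-1$,
$$
\frac1d\|\boldsymbol x_a\|_T^2=\frac1{|H|}\sum_{h\in H}\|ah/n\|^2. \tag{1}
$$

### 2.2 Dense sublattices and the covering radius

Let $L$ be a Euclidean lattice, with covolume $\det L$, dual $L^*$ and covering radius $\mu(L)$. A subspace is *rational* if lattice vectors span it. Quotients carry the quotient norm, so $\det L=\det M\cdot\det(L/M)$ for a primitive sublattice $M$. With $\det\{0\}=1$, define
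$$
\delta_\lambda(M)=-\log\det M-\lambda\operatorname{rank}M,\qquad \Delta_\lambda(L)=\max_{M\subseteq L}\delta_\lambda(M)\ge0 .
$$
Only finitely many sublattices have $\delta_\lambda\ge0$, and the maximizers are primitive.

The following facts are standard [9, 16]. The function $F(U)=\delta_\lambda(L\cap U)$ on rational subspaces is *supermodular*:
$$
F(U+W)+F(U\cap W)\ge F(U)+F(W). \tag{2}
$$
The maximizers of any supermodular function are closed under intersection. Hence the smallest maximizer is fixed by every symmetry of the function.

A lattice is *stable* if it has determinant $1$ and no sublattice has determinant below $1$. The dual of a stable lattice is stable. Every $L$ has a canonical filtration whose successive quotients are stable lattices of ranks $k_i$, scaled by $e^{-\sigma_i}$, where $\sigma_1>\sigma_2>\cdots$. Testing $\delta_\lambda$ on the members of the filtration gives
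$$
\sum_i k_i\max(\sigma_i-\lambda,0)\le\Delta_\lambda(L). \tag{3}
$$

Our one deep input is that **a stable lattice of rank $k$ has covering radius at most $C\sqrt k$.** Regev and Stephens-Davidowitz [16, Section 6] deduced this from Bourgain's slicing conjecture, which Klartag and Lehec [11] proved. Squared covering radii are subadditive along a filtration. Applying this to the dual filtration gives
$$
\mu(L^*)^2\le C\sum_i k_ie^{2\sigma_i}. \tag{4}
$$

## 3 Regularity from Symmetry

We first state the general theorem and then apply it to the subgroup-based lattice. All proofs are in the appendix.

### 3.1 Selection of the coordinates

Let $G$ be a finite abelian group with $|G|\ge3$, and put $N=\log|G|$. Let $\Gamma$ be a group of automorphisms of $G$, and let $S$ be a $\Gamma$-orbit that generates $G$. Write $\operatorname{diam}(G,S)$ for the least $t$ such that every element is a sum of at most $t$ members of $S\cup(-S)$.

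Characters take values in $\mathbb R/\mathbb Z$. For a list $J$ of elements of $S$, with repetitions allowed, define
$$
\Lambda_J=\{y\in\mathbb R^J:\ \text{for some character }\chi,\ \ y_h\equiv\chi(h)\ (\mathrm{mod}\ 1)\ \text{ for all }h\in J\}.
$$
This lattice contains $\mathbb Z^J$ with index at most $|G|$. Its dual is the lattice of relations $\{k\in\mathbb Z^J:\sum_h k_hh=0\}$.

The group $\Gamma$ permutes the coordinates of $\mathbb R^S$. It preserves $\Lambda_S$ and the norm
$$
\nu(y)^2=\frac N{|S|}\sum_{h\in S}y_h^2 .
$$
A subscript on $\det$ indicates the norm used. Define
$$
\beta=\max_Z\ {\det}_\nu(\Lambda_S\cap Z)^{-1/\dim Z}, \tag{5}
$$
where $Z$ ranges over the $\Gamma$-invariant rational subspaces with $1\le\dim Z\le N$. Set $\beta=0$ if there are none.

**Theorem 1.** *There is a list $J$ of at most $15N$ elements of $S$ that generates $G$ and satisfies*
$$
\mu(\Lambda_J^*)\le C(1+\beta)\sqrt N .
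$$
*Moreover:*

*(a) $c\beta\sqrt N-N\le\operatorname{diam}(G,S)\le C(1+\beta)N$.*

*(b) For every $r>0$, at most $|G|^{C(1+\beta)r}$ characters satisfy $\frac1{|S|}\sum_{h\in S}\|\chi(h)\|^2\le r^2$.*

In particular, the diameter is polylogarithmic in $|G|$ exactly when $\beta$ is at most polylogarithmic. The group $\Gamma$ need not be cyclic or abelian.

The proof uses two familiar devices. One obtains an invariant subspace as the extremizer of a supermodular function, as in the canonical filtration [9]; compare the work on almost invariant subspaces in [10]. The other is Banaszczyk's use of Gaussian sums [2].

### 3.2 The threshold for subgroup-based lattices

For a multiplicative subgroup of a field, the invariant subspaces correspond to sets of cyclotomic polynomials. This allows us to estimate $\beta$.

**Proposition 1.** *Let $q\ge3$, and let $H\le\mathbb F_q^\times$ have order $m$ and generate $\mathbb F_q$ additively. Take $G=\mathbb F_q$ and $S=\Gamma=H$. Then $\beta\le Cq^{1/\varphi(m)}$. If $m\ge(2e^\gamma+\varepsilon)\log q$ with $\varepsilon>0$, then $\beta\le C_\varepsilon$.*

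**Theorem 2.** *Let $\varepsilon>0$. Suppose that $n$ is prime, $2d\mid n-1$, and $d\ge(e^\gamma+\varepsilon)\log n$. For every $r>0$, each toroidal ball of radius $r\sqrt d$ contains at most $n^{C_\varepsilon r}$ points of $X$.*

Below the threshold, a fixed power of $n$ points can gather in a ball of radius $o(\sqrt d)$.

**Theorem 3.** *Let $0<\varepsilon<e^\gamma$ and $\tau=\varepsilon e^{-\gamma}$. There is a sequence of pairs $(n,d)$, with $n\to\infty$ prime, $2d\mid n-1$ and $d/\log n\to e^\gamma-\varepsilon$, that has both of the following properties.*

*(a) For each fixed $r>0$, some toroidal ball of radius $r\sqrt d$ contains at least $n^{\tau/2}$ points of $X$ once $n$ is large.*

*(b) For each fixed $K$, the sums of at most $K\log n$ elements of $H$ take at most $n^{1-\tau+o(1)}$ values.*

In these examples $2d$ is a product of initial primes. Such cyclotomic orders are also used for sphere packing [17], and cyclotomic resultants are used to compute covolumes in [8].

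We next give two consequences of Theorem 2 for the spacing of $X$. The torus has diameter $\sqrt d/2$, so separation of order $\sqrt d$ is the most one can ask for.

**Corollary 1.** *Under the assumptions of Theorem 2, let $0<\eta\le1/2$.*

*(a) $X$ splits into at most $n^\eta$ sets, each with pairwise distances at least $c_\varepsilon\eta\sqrt d$.*

*(b) For all but at most $n^{2\eta}$ values $b\in\mathbb F_n^\times$, the $2d$-dimensional rank-1 lattice with generating vector $[\boldsymbol z,b\boldsymbol z]$ has minimum distance at least $c_\varepsilon\eta\sqrt d$.*

*(c) The minimum distance of $X$ is at least $c_\varepsilon\sqrt d\,\log(2d)/\log n$.*

Part (c) improves on Konyagin's estimate when $\log d\ge(\log n)^{1/2+c}$. For $d\ge n^{C/\log\log n}$, the result of [3] is stronger.

The separation criterion in [15] serves as a proxy for covering. For a finite set $Y$ and $\boldsymbol u$ uniform on the torus, define the mean covering error $Q(Y)=\mathbb E\min_{\boldsymbol y\in Y}\|\boldsymbol u-\boldsymbol y\|_T^2$.

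**Corollary 2.** *Every set $Y$ of $n$ points has $Q(Y)\ge d/12-\sqrt{d\log n/32}$. Under the assumptions of Theorem 2,*
$$
Q(X)\le d/12-c_\varepsilon\sqrt{d\log n}.
$$

## 4 Waring's Problem in Finite Fields

The dual lattice gives a second application. Let $w(H)$ be the least $t$ such that every element of $\mathbb F_q$ is a sum of at most $t$ elements of $H$. When $H$ is the group of nonzero $k$-th powers, this is Waring's number.

**Theorem 4.** *Let $q\ge3$. Suppose that $H\le\mathbb F_q^\times$ has order $m$, contains $-1$, and generates $\mathbb F_q$ additively. Then*
$$
w(H)\le Cq^{1/\varphi(m)}\log q .
$$
*If $m\ge(2e^\gamma+\varepsilon)\log q$ with $\varepsilon>0$, then*
$$
w(H)\le C_\varepsilon\log q .
$$
*The second assertion fails for every constant smaller than $2e^\gamma$, even when $q$ is prime.*

Counting multisets gives $\binom{w(H)+m}{m}\ge q$. So, under the hypotheses of the theorem, $w(H)=\Theta_{\varepsilon,K}(\log q)$ whenever $2e^\gamma+\varepsilon\le m/\log q\le K$. For polylogarithmic $m$ above the threshold, the same count gives $w(H)=(\log q)^{1+o(1)}$.

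For fixed $m$ and prime $q$, Cipra, Cochrane and Pinner [6] obtained the order $q^{1/\varphi(m)}$, with constants depending on $m$. Sum-product bounds [7] are better than ours when $m\ge q^{C/\log\log q}$. If $-1\notin H$, our theorem applied to $\pm H$ bounds signed sums only.

## 5 Conclusion

Above the sharp threshold $d=e^\gamma\log n$, the subgroup structure rules out large clusters at every prime. The same threshold governs logarithmic bounds in Waring's problem for subgroups containing $-1$. The constants other than the threshold have not been optimized. We leave open whether $X$ itself always has minimum distance of order $\sqrt d$ when $d$ is a large fixed power of $\log n$.

## Appendix

**Organization.** Section A proves Theorem 1, and Section B proves Proposition 1. Section C constructs the examples of Theorem 3. Section D deduces Theorems 2 and 4, and Section E proves the corollaries.

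## A Proof of Theorem 1

### A.1 Sublattices with bounded coordinates

Call a Euclidean norm $\rho$ on a subspace of $\mathbb R^S$ *admissible* if $|y_h|\le\rho(y)$ for every $y$ in the subspace and every $h\in S$.

**Lemma 1.** *Let $M\subseteq\Lambda_S$ be a sublattice, and let $\rho$ be admissible on its span. Then $\det_\rho M\ge e^{-N}$. If $M\subseteq\mathbb Z^S$, then $\det_\rho M\ge1$.*

*Proof.* Let $j=\operatorname{rank}M$, and choose $j$ coordinates that are independent on the span. By Hadamard's inequality, the resulting map to $\mathbb R^j$ does not increase volume. It sends $M\cap\mathbb Z^S$ to a sublattice of $\mathbb Z^j$, so $\det_\rho(M\cap\mathbb Z^S)\ge1$. Finally, $M\cap\mathbb Z^S$ has index at most $|G|$ in $M$. ∎

Symmetry improves this bound considerably. Put $A=4e^4+\beta^2$.

**Lemma 2.** *For every sublattice $M\subseteq\Lambda_S$, every admissible norm $\rho$ on its span, and every $\lambda\ge2$,*
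$$
\delta_\lambda(M)\le ANe^{-2\lambda},
$$
*where $\delta_\lambda$ is computed in $\rho$.*

*Proof.* Replace $M$ by a sublattice maximizing $\delta_\lambda$. Write $\Delta=\delta_\lambda(M)=\Delta_\lambda(M)$, and assume $\Delta>0$. For $\alpha\in\Gamma$, give $\alpha M$ the transported norm $\rho_\alpha$, which is admissible. For rational subspaces $U\subseteq\mathbb R^S$, define
$$
f_\alpha(U)=\Delta_\lambda(\alpha M\cap U),\qquad f(U)=\frac1{|\Gamma|}\sum_{\alpha\in\Gamma}f_\alpha(U).
$$
These functions take finitely many values, all in $[0,\Delta]$. Applying (2) to maximizing sublattices of $\alpha M\cap U$ and $\alpha M\cap W$ shows that $f_\alpha$ is supermodular. Thus $f$ is supermodular and $\Gamma$-invariant.

*Step 1: a small subspace on which $f$ is large.* Put $t=\lfloor e^{2\lambda-4}\rfloor\ge1$. Start with $M_0=U_0=\{0\}$. For $i=1,\dots,t$, choose $\alpha_i$ with $f_{\alpha_i}(U_{i-1})\le f(U_{i-1})$. Set $M_i=M_{i-1}+\alpha_iM$, and let $U_i$ be its span. Give $U_i$ the norm
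$$
\rho^{(i)}(y)^2=\min\Big\{\sum_{k\le i}\rho_{\alpha_k}(y_k)^2:\ y=\sum_{k\le i}y_k,\ \ y_k\in\operatorname{span}(\alpha_kM)\Big\}.
$$
On $U_{i-1}$ we have $\rho^{(i)}\le\rho^{(i-1)}$, and $M_i\cap U_{i-1}$ contains $M_{i-1}$. The natural map
$$
\alpha_iM/(\alpha_iM\cap U_{i-1})\longrightarrow M_i/(M_i\cap U_{i-1})
$$
is a group isomorphism that does not increase norms. Computing $\delta_\lambda(M_i)$ in $\rho^{(i)}$, we therefore obtain
$$
\delta_\lambda(M_i)-\delta_\lambda(M_{i-1})\ \ge\ \Delta-f_{\alpha_i}(U_{i-1})\ \ge\ \Delta-f(U_{i-1})\ \ge\ 0. \tag{6}
$$

By Cauchy–Schwarz, $\sqrt t\,\rho^{(i)}$ is admissible. Lemma 1 and $\frac12\log t\le\lambda-2$ give
$$
0\le\delta_\lambda(M_i)\le N-2\dim U_i .
$$
So every $U_i$ has dimension at most $N/2$, and one of the $t$ increments in (6) is at most $N/t$. Hence some $U$ satisfies
$$
\dim U\le N/2,\qquad f(U)\ge\Delta-N/t .
$$

*Step 2: an invariant subspace.* Let $Z$ be the smallest maximizer of the supermodular function $W\mapsto f(W)-\Delta\dim W/N$. It is $\Gamma$-invariant. Comparison with $W=\{0\}$ gives $\dim Z\le N$. Comparison with $W=U$ gives
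$$
f(Z)\ge\Delta/2-N/t. \tag{7}
$$

*Step 3: an upper bound for $f(Z)$.* Suppose $Z\ne\{0\}$, so that $\beta>0$. In the norm $\nu$, the smallest maximizer of $\delta_{\log\beta}$ on $\Lambda_S\cap Z$ is invariant. By (5), its value is at most zero. Thus every sublattice $M'\subseteq\Lambda_S\cap Z$ of rank $j\ge1$ has $\det_\nu M'\ge\beta^{-j}$.

Let $\rho'$ be admissible on the span of $M'$, with orthonormal basis $b_1,\dots,b_j$. Admissibility gives $\sum_i(b_i)_h^2\le1$ for each $h$, so $\sum_i\nu(b_i)^2\le N$. By Hadamard's inequality and the arithmetic-geometric mean inequality,
$$
{\det}_\nu M'\le(N/j)^{j/2}\,{\det}_{\rho'}M' .
$$
In the norm $\rho'$, it follows that
$$
\delta_\lambda(M')\le\frac j2\log\frac{\beta^2Ne^{-2\lambda}}j\le\frac12\beta^2Ne^{-2\lambda}.
$$
Hence $f(Z)\le\frac12\beta^2Ne^{-2\lambda}$, which also holds when $Z=\{0\}$. Combine this with (7) and $t\ge\frac12e^{2\lambda-4}$. ∎

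### A.2 Adding one coordinate

Write $J+h$ for the list obtained by appending $h$ to $J$.

**Lemma 3.** *Suppose that $J$ generates $G$, and let $\lambda\ge1$.*

*(a) For every $h\in S$, we have $\Delta_\lambda(\Lambda_{J+h})\le\Delta_\lambda(\Lambda_J)\le N$.*

*(b) Let $0<\theta\le1/4$. If $\Delta_\lambda(\Lambda_{J+h})>\Delta_\lambda(\Lambda_J)-\theta$ for every $h\in S$, then*
$$
\Delta_{\lambda+1}(\Lambda_J)\le4\theta ANe^{-2(\lambda+1)} .
$$

*Proof.* Since $J$ generates $G$, each $y\in\Lambda_J$ determines a unique character $\chi_y$. Let $\pi:\Lambda_{J+h}\to\Lambda_J$ delete the last coordinate. Its kernel is a copy of $\mathbb Z$.

Take a sublattice $M'\subseteq\Lambda_{J+h}$. If $\pi$ is not injective on $M'$, then
$$
\delta_\lambda(M')\le\delta_\lambda(\pi M')-\lambda. \tag{8}
$$
Otherwise $M'$ lies on the graph of a linear functional $\ell_h$ on $W=\operatorname{span}(\pi M')$, and
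$$
\delta_\lambda(M')=\delta_\lambda(\Lambda_J\cap W)-\log[\Lambda_J\cap W:\pi M']-\tfrac12\log\big(1+\|\ell_h\|_2^2\big). \tag{9}
$$
These formulas give the first inequality in (a). The second holds because integer lattices have determinant at least $1$ and $[\Lambda_J:\mathbb Z^J]=|G|$.

For (b), let $M=\Lambda_J\cap U$ maximize $\delta_{\lambda+1}$, with $U$ rational. Fix $h$, and let $M'$ maximize $\delta_\lambda$ in $\Lambda_{J+h}$. The hypothesis excludes case (8). Since $\theta<\log2$, formula (9) gives
$$
\pi M'=\Lambda_J\cap W,\qquad \|\ell_h\|_2^2\le e^{2\theta}-1\le4\theta,\qquad \delta_\lambda(\Lambda_J\cap W)>\Delta_\lambda(\Lambda_J)-1 .
$$

We claim that $U\subseteq W$. Otherwise the maximality of $M$ gives $\delta_\lambda(M)-\delta_\lambda(M\cap W)\ge1$. Then (2) gives $\delta_\lambda(\Lambda_J\cap(U+W))>\Delta_\lambda(\Lambda_J)$, which is impossible.

So every $\ell_h$ is defined on the same space $U$, and $\ell_h(y)\equiv\chi_y(h)$ for $y\in M$. The linear map
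$$
\iota:U\to\mathbb R^S,\qquad \iota(y)=(\ell_h(y))_{h\in S},
$$
sends $M$ into $\Lambda_S$. Its kernel is rational. If $y\in M\cap\ker\iota$, then $\chi_y=0$, so $y\in\mathbb Z^J$. Hence $\det(M\cap\ker\iota)\ge1$, and in the quotient norm
$$
\delta_{\lambda+1}(\iota M)\ge\delta_{\lambda+1}(M).
$$

Multiplying the quotient norm by $2\sqrt\theta$ makes it admissible. In the new norm, the left side equals $\delta_{\lambda'}(\iota M)$, where $\lambda'=\lambda+1-\log(2\sqrt\theta)\ge2$. Lemma 2 bounds this by $ANe^{-2\lambda'}=4\theta ANe^{-2(\lambda+1)}$. ∎

### A.3 Construction of the list

Begin with a generating list of at most $\log_2|G|$ elements of $S$. For $i\ge0$, put
$$
\lambda_i=\tfrac12\log A+i,\qquad\theta_i=\tfrac14e^{-i}.
$$
In stage $i$, keep appending an element that lowers $\Delta_{\lambda_i}(\Lambda_J)$ by at least $\theta_i$, for as long as one exists. When the stage ends, Lemma 3(b) gives $\Delta_{\lambda_{i+1}}(\Lambda_J)\le Ne^{-3i-2}$. Together with Lemma 3(a), this shows that
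$$
\Delta_{\lambda_i}(\Lambda_J)\le Ne^{1-3i} \tag{10}
$$
from the start of stage $i$ onward, for every $i\ge0$.

Stage $i$ therefore appends at most $4Ne^{1-2i}$ elements. Only finitely many stages append anything, and the final list has
$$
|J|\le\frac N{\log2}+\frac{4eN}{1-e^{-2}}\le15N .
$$

Consider the canonical filtration of $\Lambda_J$. The quotients with $\sigma<\lambda_0+1$ have total rank at most $15N$. By (3) and (10), those with $\lambda_i+1\le\sigma<\lambda_i+2$ have total rank at most $Ne^{1-3i}$. Now (4) yields
$$
\mu(\Lambda_J^*)^2\le CAN\Big(15e^2+\sum_{i\ge0}e^{5-i}\Big)\le C'(1+\beta)^2N .
$$

### A.4 The diameter

Write $\mu=\mu(\Lambda_J^*)$. Any element of $G$ equals $\sum_{h\in J}k_hh$ for some $k\in\mathbb Z^J$. After subtracting the nearest relation, $\|k\|_2\le\mu$. Hence $\|k\|_1\le\mu\sqrt{15N}$, which is the upper bound in (a).

For the lower bound, assume $\beta>0$. Let $Z$ attain (5), and put $j=\dim Z$. The orthogonal projection onto $Z$ has trace $j$, and transitivity makes its diagonal constant. Therefore
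$$
\text{each coordinate functional on }(Z,\nu)\text{ has norm }\sqrt{j/N}. \tag{11}
$$
This holds for every invariant subspace of dimension $j$.

The coordinate functionals span the dual space. So every point of that space is within $j\sqrt{j/N}$ of an integer combination of them. Relations in $G$ give elements of $(\Lambda_S\cap Z)^*$. Modulo this lattice, the combination can thus be shortened to at most $\operatorname{diam}(G,S)$ signed terms. It follows that
$$
\mu\big((\Lambda_S\cap Z)^*\big)\le(\operatorname{diam}(G,S)+j)\sqrt{j/N}.
$$
The lattice on the left has determinant $\beta^j$. Comparing volumes shows that its covering radius is at least $c\beta\sqrt j$. Since $j\le N$, part (a) follows.

### A.5 Short characters

Let $t>0$ and $\|x\|_2\le\mu$. Pairing $k$ with $-k$ gives
$$
\sum_{k\in\Lambda_J^*}e^{-\pi\|k+x\|_2^2/t}\ge e^{-\pi\mu^2/t}\sum_{k\in\Lambda_J^*}e^{-\pi\|k\|_2^2/t}.
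$$
Integrate over the Voronoi cell of $\Lambda_J^*$. The left side integrates to $t^{|J|/2}$. Poisson summation then gives
$$
\sum_{y\in\Lambda_J}e^{-\pi t\|y\|_2^2}=\frac{\det\Lambda_J^*}{t^{|J|/2}}\sum_{k\in\Lambda_J^*}e^{-\pi\|k\|_2^2/t}\le e^{\pi\mu^2/t}.
$$

Distinct characters give distinct cosets of $\mathbb Z^J$, and $\Gamma$ permutes the characters. Keeping a shortest vector from each coset, we get for every $\alpha\in\Gamma$
$$
\sum_\chi\exp\Big(-\pi t\sum_{h\in J}\|\chi(\alpha h)\|^2\Big)\le e^{\pi\mu^2/t}.
$$
Average over $\alpha$. Each $\alpha h$ is uniform on $S$, so Jensen's inequality gives
$$
\sum_\chi\exp\Big(-\pi t\frac{|J|}{|S|}\sum_{h\in S}\|\chi(h)\|^2\Big)\le e^{\pi\mu^2/t}.
$$
The number of characters in (b) is therefore at most $\exp(\pi t|J|r^2+\pi\mu^2/t)$. With $t=\mu/(r\sqrt{|J|})$, this is $\exp(2\pi r\mu\sqrt{|J|})\le|G|^{C(1+\beta)r}$. ∎

## B Proof of Proposition 1

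Let $\omega$ generate $H$, and let $T$ be the shift $(Ty)_h=y_{\omega h}$. This identifies $\mathbb Z^H$ with $\mathbb Z[T]/(T^m-1)$. For a set $D$ of divisors of $m$, put
$$
P_D=\prod_{k\in D}\Phi_k,\qquad\Psi_D=(T^m-1)/P_D,\qquad Z_D=\ker P_D(T)\subseteq\mathbb R^H,
$$
where $\Phi_k$ is the $k$-th cyclotomic polynomial. The $Z_D$ are all the invariant rational subspaces, and $\dim Z_D=\sum_{k\in D}\varphi(k)$. Let $v_D=\det(\mathbb Z^H\cap Z_D)\ge1$, in the standard norm.

The lattice $\mathbb Z^H\cap Z_D$ is the ideal $(\Psi_D)$. Its orthogonal complement in $\mathbb Z^H$ is $(P_D)$. Both have determinant $v_D$, because $\mathbb Z^H$ is unimodular. Computing the index of their sum gives
$$
v_D^2=|\mathbb Z[T]/(P_D,\Psi_D)|=|\operatorname{Res}(P_D,\Psi_D)| .
$$
For $k<k'$, we have $|\operatorname{Res}(\Phi_k,\Phi_{k'})|=p^{\varphi(k)}$ if $k'/k$ is a power of a prime $p$. Otherwise this absolute value is $1$ [1]. Hence
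$$
2\log v_D=\sum\varphi(k)\log p, \tag{12}
$$
summed over such pairs $k<k'$ of divisors of $m$ with exactly one member in $D$.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $B_\eta$ such that, for all $m$ and all $D$ containing $m$,*
$$
2\log v_D+B_\eta\dim Z_D\ge(1-\eta)e^{-\gamma}m .
$$

*Proof.* For $y\ge1$, define
$$
E(y)=\prod_{p\le y}(1-1/p)^{-1}\prod_{p>y}(1-p^{-2})^{-1}.
$$
Mertens' theorem gives $E(y)\sim e^\gamma\log y$. Choose $B=B_\eta>0$ so that $\max(B,\log y)\ge(1-\eta)e^{-\gamma}E(y)$ for all $y\ge1$.

Let $p_1<\dots<p_s$ be the primes dividing $m$. Form a tree whose root is $m$, at level $s$. A node $k$ at level $i$ has a child $k/p_a$ at level $a-1$ for each $a\le i$. The nodes are distinct divisors of $m$.

Charge $B\varphi(k)$ to each node $k\in D$. Charge $\varphi(k/p)\log p$ to each edge from $k\in D$ to $k/p\notin D$. By (12), the total charge is at most $2\log v_D+B\dim Z_D$.

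Define $t_0=B$ and
$$
t_i=t_{i-1}+\frac{\min(t_{i-1},\log p_i)}{p_i}.
$$
By induction on $i$, the subtree of a node $k\in D$ at level $i$ carries charge at least $\varphi(k)t_i$. Indeed, the node itself contributes $B\varphi(k)$. Its $a$-th child contributes at least $\varphi(k/p_a)\min(t_{a-1},\log p_a)$, through its subtree if it lies in $D$ and through its edge otherwise. Also $\varphi(k/p_a)\ge\varphi(k)/p_a$, which completes the induction.

Let $y$ be the largest $p_i$ with $\log p_i<t_{i-1}$, or $y=1$ if there is none. Each later prime multiplies the sequence by $1+1/p$. Thus
$$
t_s\ge\max(B,\log y)\prod_{p\mid m,\ p>y}\Big(1+\frac1p\Big)\ge\frac{\max(B,\log y)}{E(y)}\cdot\frac m{\varphi(m)} .
$$
The total charge is at least $\varphi(m)t_s\ge(1-\eta)e^{-\gamma}m$. ∎

Now let $1\le j=\dim Z_D\le N=\log q$, and let $\beta_D$ be the corresponding term of (5).

Suppose first that $m\notin D$. The polynomial $T^m-1$ is separable over $\mathbb F_q$ and $\Phi_m(\omega)=0$, so $P_D(\omega)\ne0$. If $y\in\Lambda_H\cap Z_D$, then its character vanishes on $P_D(\omega)H$. This set generates $\mathbb F_q$, so $y\in\mathbb Z^H$. By (11), $\nu$ is admissible on $Z_D$. Lemma 1 gives $\beta_D\le1$.

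Suppose next that $m\in D$. Since $[\Lambda_H:\mathbb Z^H]=q$,
$$
\beta_D\le\sqrt{m/N}\,(q/v_D)^{1/j}. \tag{13}
$$
If $m\ge(2e^\gamma+\varepsilon)N$, choose $\eta$ so that
$$
\kappa=\frac{1-\eta}{2e^\gamma}-\frac1{2e^\gamma+\varepsilon}>0 .
$$
Lemma 4 gives $\log(q/v_D)\le B_\eta j/2-\kappa m$. Since $j\le N$,
$$
\beta_D\le e^{B_\eta/2}\sqrt{m/N}\,e^{-\kappa m/N}\le C_\varepsilon .
$$

As $4>2e^\gamma$, this also gives $\beta\le C$ when $m\ge4N$. When $m<4N$, inequality (13) and $j\ge\varphi(m)$ give $\beta\le2q^{1/\varphi(m)}$. ∎

## C Proof of Theorem 3

Let $m=2d=\prod_{p\le y}p$, with $y\to\infty$. Put $Y=\exp(d/(e^\gamma-\varepsilon))$. Since $m=O(\log Y)$, the Siegel–Walfisz theorem supplies a prime $n\equiv1\pmod m$ in $[Y,2Y]$.

Use the notation of Section B, with $V=Z_{\{m\}}$, $v=v_{\{m\}}$ and $j=\varphi(m)=o(m)$. By (12) and Mertens' estimates,
$$
2\log v=\varphi(m)\sum_{p\le y}\frac{\log p}{p-1}\sim e^{-\gamma}m,\qquad\text{so}\qquad v=n^{1-\tau+o(1)} .
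$$
Applying $\Psi_{\{m\}}(T)$ to $(h/n)_{h\in H}$ gives a vector of $\Lambda_H\cap V$ with nontrivial character. Its multiples realize all $n$ characters.

*(a)* It suffices to treat small $r$. We have
$$
\#\{k\in\mathbb Z^m:\|k\|_2\le2r\sqrt m\}\le e^{4rm}\Big(\sum_{k\in\mathbb Z}e^{-k^2/r}\Big)^m\le n^{\tau/4}
$$
when $r$ is small enough in terms of $\varepsilon$.

The ball of radius $r\sqrt m$ in $V$ eventually contains a unit cube, since $j=o(m)$. Its image in the torus $V/(V\cap\mathbb Z^H)$ therefore has volume at least $n^{-\tau/4}$. This torus has volume $v$ and contains one point for each character. Averaging over translates gives a ball containing at least $n^{1-\tau/4}/v\ge n^{\tau/2}$ of these points.

Every $u\in V$ satisfies $u_{-h}=-u_h$. Restriction to the coordinates $1,\omega,\dots,\omega^{d-1}$ thus halves squared lengths. It sends these points to distinct points of $X$ in a ball of radius $r\sqrt d$.

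*(b)* Let $\Pi$ be the orthogonal projection onto $V$. For $k\in\mathbb Z^H$, the residue $\sum_hk_hh$ is determined by the pairing of $k$ with $\Lambda_H\cap V$. Hence it is determined by $\Pi k$. The lattice $\Pi\mathbb Z^H$ is dual to $V\cap\mathbb Z^H$ and has determinant $1/v$.

Let $P$ be the convex hull of $0$ and the projected coordinate vectors. It is covered by at most $\binom mj$ simplices, each spanned by $0$ and $j$ vectors of length at most $1$. Thus $\operatorname{vol}P\le\binom mj/j!$. The set $jP$ contains a parallelepiped spanned by $j$ independent projected coordinate vectors, and hence a fundamental domain of $\Pi\mathbb Z^H$.

Sums of at most $t=K\log n$ elements project into $tP$. The number of their values is therefore at most
$$
v\,(t+j)^j\operatorname{vol}P\le v\,(C_{K,\varepsilon}\,m/j)^{2j}=v\,e^{o(m)}=n^{1-\tau+o(1)}. \qquad ∎
$$

## D Proofs of Theorems 2 and 4

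Under the assumptions of Theorem 2, Proposition 1 gives $\beta\le C_\varepsilon$. By (1) and Theorem 1(b), the ball of radius $r\sqrt d$ about zero contains at most $n^{C_\varepsilon r}$ points of $X$. If another ball of this radius meets $X$, subtract one of its lattice points. All its lattice points then lie within $2r\sqrt d$ of zero. Doubling $C_\varepsilon$ proves Theorem 2.

If $-1\in H$, then $w(H)=\operatorname{diam}(\mathbb F_q,H)$. Both upper bounds in Theorem 4 follow from Theorem 1(a) and Proposition 1. Sharpness follows from Theorem 3(b). ∎

## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $r=\eta/C_\varepsilon$, with $C_\varepsilon$ from Theorem 2. Join two points of $X$ when their distance is at most $r\sqrt d$. Every degree is at most $n^\eta-1$, so greedy coloring proves (a).

Let $B=\{a\ne0:\|\boldsymbol x_a\|_T\le r\sqrt d\}$. At most $n^{2\eta}$ values of $b$ are ratios of two elements of $B$. For any other $b$ and any $a\ne0$, at least one of $a$ and $ab$ lies outside $B$. This proves (b).

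If $a\ne0$ and $\|\boldsymbol x_a\|_T=r'\sqrt d$, then the $2d$ points indexed by $aH$ have that same norm, by (1). Theorem 2 gives $2d\le n^{C_\varepsilon r'}$, which is (c). ∎

*Proof of Corollary 2.* For fixed $\boldsymbol y$, the quantity $\|\boldsymbol u-\boldsymbol y\|_T^2$ is a sum of $d$ independent variables in $[0,1/4]$, each of mean $1/12$. Hoeffding's lemma and the maximal inequality for subgaussian variables give the lower bound.

For the upper bound, define
$$
F(\boldsymbol a)=\mathbb E\max_{\boldsymbol x\in X}\sum_{j=1}^da_j\cos2\pi(u_j-x_j),\qquad\boldsymbol a\in\mathbb R^d .
$$
Recall the expansion
$$
\|t\|^2=\frac1{12}+\sum_{k\ge1}\frac{(-1)^k}{\pi^2k^2}\cos2\pi kt .
$$
Add to each $u_j$ an independent variable with density $1+\cos2\pi t$. The resulting point is still uniform. Moving the average over these variables inside the minimum gives
$$
Q(X)\le\frac d{12}-\frac{F(\boldsymbol 1)}{2\pi^2}. \tag{14}
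$$

The function $F$ is sublinear and even in each coordinate, so it is nondecreasing in each $|a_j|$. Hoeffding's lemma gives $F(\boldsymbol a)\le\|\boldsymbol a\|_2\sqrt{2\log n}$.

Let $R_1,\dots,R_d$ be the lengths of independent standard Gaussian vectors in $\mathbb R^2$, independent of $\boldsymbol u$. Then $\sum_jR_j\cos2\pi(u_j-x_j)$ is a centered Gaussian process indexed by $X$. Its increments have variance
$$
\sum_j|e^{2\pi ix_j}-e^{2\pi ix_j'}|^2\ge16\|\boldsymbol x-\boldsymbol x'\|_T^2 .
$$
By Corollary 1(a), $X$ has at least $\sqrt n$ points at mutual distance at least $c_\varepsilon\sqrt d$. Sudakov's inequality [13] says that $k$ centered jointly Gaussian variables at mutual $L^2$ distance at least $s$ have expected maximum at least $cs\sqrt{\log k}$. Hence, for every $K>0$,
$$
c_\varepsilon\sqrt{d\log n}\le\mathbb E F(\boldsymbol R)\le KF(\boldsymbol 1)+\sqrt{2d\log n\cdot\mathbb E\max(R_1-K,0)^2}.
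$$
Choose $K=K_\varepsilon$ so that the last term is at most half of the left side. Then $F(\boldsymbol 1)\ge c'_\varepsilon\sqrt{d\log n}$, and (14) completes the proof. ∎
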